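# Sharp Sample Threshold for Sparse Phase Retrieval Initialization from Diagonal Scores and Few Noisy Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast initializers for sparse phase retrieval compute diagonal screening scores and then multiply vectors by the sensing matrix. We determine the sample complexity of this architecture, including its leading constant. The measurements are complex Gaussian, and the signal is a worst-case $k$-sparse unit vector in $\mathbb C^n$, with $k=n^{\theta+o(1)}$ and $0<\theta<1$. A procedure may request the scores of $n^{o(1)}$ preprocessors and then $n^{o(1)}$ adaptive matrix–vector products, with unlimited computation in between. Each answer carries Gaussian noise of relative size between $n^{-o(1)}$ and $\log^{-3}n$. For $k\ge n^{1/4}$ the threshold is $k^2W(n/k^2)$, where $W$ is the Lambert function. For smaller $k$ it is $2k^2(\sqrt{\log n}-\sqrt{\log k})^2$. At any fixed fraction of the threshold, every such procedure returns a vector asymptotically orthogonal to the signal. At any fixed multiple above it, an explicit spectral initializer is consistent after $O(\log^2n)$ products. The lower bound uses no complexity conjecture.

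## I. Introduction

Sparse phase retrieval asks for a $k$-sparse vector $x\in\mathbb C^n$, up to a global phase, given the intensities

$$y_i=|(Ax)_i|^2,\qquad i=1,\dots,m. \tag{1}$$

We take $A$ with independent $\mathcal{CN}(0,1)$ entries and $\|x\|=1$. Nonconvex solvers need a good starting point, and finding one dominates their sample complexity.

The usual initializer has two stages. Stage One ranks coordinates by the diagonal of $D_f=m^{-1}A^*\operatorname{diag}(f(y_i))A$, for a preprocessor $f$. Stage Two computes an eigenvector on the selected coordinates. This succeeds with $O(k^2\log n)$ samples [2], [3]. Iterative support updates help when the signal has large entries, but their worst-case guarantees have the same order [4], [5]. For dense signals the exact constant is known: weak recovery begins at $m=n$ [6], and the optimal preprocessor is explicit [7].

Xu and Eldar [1] ask for the leading constant in the sparse problem. They show that $f(y)=y-1$ maximizes a deflection criterion for Stage One. They leave open the joint design of both stages on shared data, and the design of iterative updates. We study the question behind both problems: how many samples are needed when the preprocessors and all later iterations are optimized together?

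The contributions are as follows.

1. **A Converse for All Iterative Designs.** Below an explicit threshold $m_\star$, no procedure using $n^{o(1)}$ score vectors and products, at noise level $n^{-o(1)}$, correlates with the signal (Theorem 1). Data reuse, restarts and arbitrary nonlinear updates are allowed.
2. **A Matching Initializer.** Above $m_\star$, a spectral initializer is consistent for each $k$-sparse signal (Theorem 2). When $k\gtrsim\sqrt n$, it uses the same data in every stage and replaces support selection by a diagonal penalty.
3. **The Crossover from Sparse to Dense.** For $k\ge n^{1/4}$ the threshold solves $me^{m/k^2}=n$. This equation joins the $k^2\log n$ law to the dense threshold. At $k=\sqrt n$ it gives $m_\star\approx0.567n$.

The closest algorithmic results concern spiked matrix models. Jin, Ke and Wang [8] find the phase transition of screening followed by PCA in a clustering model, in terms of the Ingster–Donoho–Jin boundary [9], [10]. Our threshold has that shape when $\theta<1/2$, and our initializer for $k=o(\sqrt n)$ adapts theirs. In that range our contribution is the converse for adaptive procedures. Ma and Kunisky [11] add a diagonal function of coordinate scores to a spiked Wigner matrix, and we borrow this device. Covariance thresholding removes the logarithm in sparse PCA near $k=\sqrt n$ [12], and its phase transition is known [13], but it forms the whole covariance matrix.

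Matrix–vector lower bounds are known for dense spikes [14] and, without sharp constants, for planted sparse structures [15]. Sharp bounds for first-order methods are known for a bounded number of coordinatewise iterations at linear sparsity [16]. These results do not give a threshold at sublinear sparsity in the presence of diagonal scores.

Section II defines the model, and Section III states the results. Section IV proves the converse. Section V discusses its scope, and Section VI concludes. The appendices contain the remaining proofs.

## II. Preliminaries and Design Setup

Throughout, $\log k/\log n\to\theta\in(0,1)$, and $k^2/n$ has a limit in $[0,\infty]$. We write

$$Y=\operatorname{diag}(y),\qquad \mu=\sqrt m/k,\qquad \Lambda=\frac mn\,e^{\mu^2}.$$

The $j$th column of $A$ is $A_j$, and $S$ is a set of size $k$ containing the support of $x$. Unmarked norms are Euclidean or operator norms. The notation $U\prec V$ means $|U|\le n^{o(1)}V$, and "w.h.p." means with probability $1-o(1)$.

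In all our regimes $m$ is polynomial in $n$. We condition on a vector $y$ with

$$\max_i y_i\le2\log m,\qquad \Big|\sum_i(y_i-1)^2-m\Big|\le m^{2/3},$$

which holds w.h.p.

### A. Screening Procedures

For weights $f\in\mathbb R^m$, define the score of a column $a$ by

$$q_f(a)=\frac1{\sqrt m}\sum_i f_i\,(|a_i|^2-1).$$

When $f_i=f(y_i)$, the score $q_f(A_j)$ equals $\sqrt m\,[D_f]_{jj}$ up to a known shift common to all $j$.

**Definition.** A *$(Q,\sigma)$-procedure* knows $n,k,y$ and accesses $A$ as follows.

- **Stage One.** It chooses $Q$ weight vectors $f\in[-1,1]^m$, depending on $y$. For each of them it receives $q_f(A_j)+\sigma\xi_j$, $j=1,\dots,n$.
- **Stage Two.** In each of $Q$ rounds it chooses a unit *right query* $v$ and receives $Av+\sigma\xi$. It then chooses a unit *left query* $u$ and receives $A^*u+\sigma\xi$.

Every $\xi$ is a fresh standard Gaussian vector, real in Stage One and complex in Stage Two. The queries and the unit output $\hat x$ are arbitrary randomized functions of everything received so far.

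The entries of the answers are typically of order one, so $\sigma$ is a relative precision. Other weights and vectors are handled by rescaling. One round computes $D_fv$, or the gradient of a loss depending on $(Av,y)$. The class therefore includes diagonal screening followed by power, Lanczos, truncated power or thresholded gradient iterations.

### B. Diagonal Scores

We realize the model as

$$A=G+sx^*,\qquad s=z-Gx, \tag{2}$$

where $G$ and $z$ are standard complex Gaussian, and $G,z,x$ are independent. Then $Ax=z$, and $Gx$ is a standard Gaussian vector independent of $(A,x)$.

**Proposition 1 (Score shift).** *Let $f$ depend only on $y$. With probability $1-n^{-\omega(1)}$, for all $j$,*

$$q_f(A_j)=q_f(G_j)+\frac{|x_j|^2}{\sqrt m}\sum_i f_i(y_i-1)+O\big(\|f\|_\infty|x_j|\log^2n\big).$$

For a flat signal, the score with weights $y_i-1$ is thus approximately $\mathcal N(\mu,1)$ on the support and $\mathcal N(0,1)$ elsewhere.

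### C. Two Comparison Tools

The first tool separates a Gaussian matrix from its own scores.

**Proposition 2 (Decoupling).** *Let $G$ be a standard complex Gaussian matrix. Let $\zeta_l=\Phi_l(G)+\xi_l$, where the $\Phi_l$ are finitely many real polynomials and the $\xi_l$ are independent standard normals. There is a coupling with a standard complex Gaussian matrix $G'$, independent of $\zeta$, such that*

$$\mathbb E\|G-G'\|\le\mathbb E\Big\|\sum_l\xi_l\nabla\Phi_l(G)\Big\|.$$

For $\Phi_j=q_f(G_j)/\sigma$, the matrix on the right is

$$\frac2{\sigma\sqrt m}\operatorname{diag}(f)\,G\operatorname{diag}(\xi). \tag{3}$$

The second tool compares two experiments $\mathbb P,\mathbb P'$ with the same hidden variables, procedure and noise level. They differ only in the means of the answers, which may depend on the hidden variables and the past. Let $\Delta^2$ be the sum of the squared distances between these means along the transcript, divided by $\sigma^2$.

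**Proposition 3 (Gaussian shifts).** *For every event $E$ and every $d>0$,*

$$\mathbb P(E,\ \Delta\le d)\le e^{d^2}\,\mathbb P'(E)^{1/2}.$$

*If $\Delta\to0$ in $\mathbb P'$-probability, the total variation distance between the experiments tends to zero.*

Appendix A proves the three propositions.

## III. Main Results

Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$, and define

$$m_\star=\begin{cases}k^2\,W(n/k^2),&k\ge n^{1/4},\\[2pt] 2k^2\big(\sqrt{\log n}-\sqrt{\log k}\big)^2,&k<n^{1/4}.\end{cases} \tag{4}$$

| Sparsity | Leading term of $m_\star$ |
|---|---|
| $\theta\le1/4$ | $2(1-\sqrt\theta)^2k^2\log n$ |
| $\theta\ge1/4$ and $k=o(\sqrt n)$ | $k^2\log(n/k^2)$ |
| $k\sim\kappa\sqrt n$ | $\kappa^2W(\kappa^{-2})\,n$ |
| $k\gg\sqrt n$ | $n$ |

If $k\ge n^{1/4}$ and $m=\lambda m_\star$, then

$$\Lambda=\lambda\,e^{(\lambda-1)W(n/k^2)}. \tag{5}$$

In this range the threshold is therefore $\Lambda=1$.

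### A. A Converse for All Iterative Designs

**Theorem 1 (Failure below the threshold).** *Suppose $m/m_\star\to\lambda\in(0,1)$, $Q\le n^{o(1)}$ and $n^{-o(1)}\le\sigma\le1$. There is a distribution on $k$-sparse unit vectors under which every $(Q,\sigma)$-procedure satisfies $|\hat x^*x|\to0$ in probability.*

Heuristically, one round multiplies a small squared overlap by at most $\Lambda$. The factor $m/n$ is the gain in the dense problem. The factor $e^{\mu^2}$ is the second moment of the likelihood ratio of a score. The proof must also exclude procedures that concentrate their queries on the support without first gaining overlap.

### B. A Matching Spectral Design

**Theorem 2 (Recovery above the threshold).** *Suppose $m/m_\star\to\lambda\in(1,\infty)$ and $0\le\sigma\le\log^{-3}n$. There is an explicit $(O(\log^2n),\sigma)$-procedure such that $|\hat x^*x|\to1$ in probability for every sequence of $k$-sparse unit vectors. It uses $O(mn\log^2n)$ operations, and its only Stage One preprocessor is $y-1$.*

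We describe the design when $k^2/n$ has a positive or infinite limit. Here $\mu$ and $\Lambda>1$ stand for their finite limits. Let $\mathsf Y\sim\mathrm{Exp}(1)$ and $\mathsf Z\sim\mathcal N(0,1)$. For a large constant $K$, set

$$f(y)=\Lambda^{-3/4}\big(\min\{y,K\}-1+e^{-K}\big),\qquad \ell(t)\propto\min\big\{K,\max\{K^{-1},e^{\mu t-\mu^2/2}\}\big\}, \tag{6}$$

normalized by $\mathbb E\ell(\mathsf Z)=1$. Note that $\mathbb Ef(\mathsf Y)=0$ and $\inf f>-1$.

**Algorithm 1: Score-Penalized Spectral Initialization**

1. Compute the scores $\zeta_j$ with weights $y_i-1$.
2. With $T=\operatorname{diag}\big(f(y_i)/(1+f(y_i))\big)$ and $H=\operatorname{diag}(1/\ell(\zeta_j))$, define
$$M=\tfrac1nA^*TA-H.$$
3. From a uniformly random start, run $\lceil\log^2n\rceil$ power iterations on $M+CI$, for a large constant $C$.
4. Set the entries of modulus below $1/(\sqrt k\log n)$ to zero, and call the result $v$.
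5. Keep the $k$ entries of $D_fv$ of largest modulus, and normalize.

The form $f/(1+f)$ follows [6]. When $k\asymp\sqrt n$ and the signal is flat, $\mu$ is bounded, so the $k$ largest scores capture a vanishing fraction of the energy. Used as a penalty, the same scores lower the threshold from $n$ to $m_\star$. Appendix B proves Theorem 2 and gives the design for $k=o(\sqrt n)$.

## IV. Proof of the Converse

If $k^2/n\to\infty$, then $m_\star\sim n$. Since $\kappa^2W(\kappa^{-2})\to1$ as $\kappa\to\infty$, we may replace $k$ by $\lfloor\kappa\sqrt n\rfloor$ for a large constant $\kappa$ and keep $\lambda<1$. We therefore assume $k=O(\sqrt n)$, so that $c\le\mu^2\le C\log n$.

We fix the internal randomness of the procedure and treat $\hat x$ as the right query of one more round. We use two consequences of the matrix inequalities in [17].

- A matrix with fixed entry moduli and independent uniform phases has, w.h.p., norm at most $O(\sqrt{\log n})$ times its largest row or column norm.
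- Consider independent positive semidefinite $d\times d$ matrices of norm at most $\epsilon$, whose sum has mean $\preceq I$. For fixed $b>1$, the sum has norm above $b$ with probability at most $de^{-c_b/\epsilon}$.

### A. The Prior and a Reference Matrix

Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Choose one coordinate uniformly from each block, and give it modulus $k^{-1/2}$ and a uniform phase. All choices are independent.

Let $\Sigma=I+(Y-I)/k$. Define a matrix $B$ by

$$B_j=\Sigma^{1/2}G_j\quad(j\in S),\qquad B_j=G_j\quad(j\notin S).$$

By (2), with $I_S$ the coordinate projection,

$$A=B+sx^*+N,\qquad s=z-\Sigma^{-1/2}Bx,\qquad N=(\Sigma^{-1/2}-I)BI_S. \tag{7}$$

The matrix $B$ has almost the same scores as $A$. For $j\in S$,

$$q_f(B_j)-q_f(G_j)=\frac1{k\sqrt m}\sum_if_i(y_i-1)|G_{ij}|^2.$$

Bernstein's inequality and Proposition 1 show that, w.h.p., all requested weights satisfy

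$$\max_{j\in S}|q_f(A_j)-q_f(B_j)|\le k^{-1/2}\log^3n. \tag{8}$$

Outside $S$ the scores agree exactly.

Let $L_j$ be the density of $\mathcal{CN}(0,\Sigma)$ relative to $\mathcal{CN}(0,I)$, evaluated at $B_j$. Given $(y,B)$, the phases of $x$ and $z$ are independent and uniform. The support coordinates are independent across blocks, with

$$\pi_j:=\mathbb P(j\in S\mid y,B)=L_j\Big/\sum_{l\text{ in the block of }j}L_l.$$

Outside the blocks, $\pi_j=0$.

Put $e_i=(y_i-1)/k$. For $j\in S$ and fixed $\gamma>0$,

$$\mathbb EL_j^\gamma=\prod_i(1+e_i)^{-\gamma}(1-\gamma e_i)^{-1}=\exp\big(\tfrac12\gamma(1+\gamma)\mu^2+o(1)\big). \tag{9}$$

For $j\notin S$, the same expression equals $\mathbb EL_j^{1+\gamma}$.

On the support, $\log L_j$ has mean $\mu^2/2+o(1)$ and variance $O(\mu^2)$. By (4), $\mu^2/2\le(1-2c)\log(n/k)$ for some $c>0$. Hence a null $L_j$, truncated at $(n/k)^{1-c}$, has mean $1-o(1)$. By Bernstein's inequality, every block sum is at least $(1-o(1))n/k$, with probability $1-n^{-\omega(1)}$. On that event,

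$$\pi_j\le(1+o(1))\,\frac kn\,L_j\quad\text{for all }j. \tag{10}$$

For $0<\gamma\le1$, we use $\pi_j\le\pi_j^\gamma$ to obtain

$$\mathbb E\|\pi\|^2=\mathbb E\sum_{j\in S}\pi_j\le(1+o(1))\,k\,(k/n)^\gamma e^{\gamma(1+\gamma)\mu^2/2}.$$

For $\theta<1/4$, the choice $\gamma=\sqrt\theta/(1-\sqrt\theta)$ gives $n^{-(1-\lambda)\sqrt\theta+o(1)}$. For $\theta\ge1/4$, the choice $\gamma=1$ gives $n^{-(1-\lambda)(1-2\theta)+o(1)}$. When $\theta=1/2$, all the moments in (9) are $n^{o(1)}$. Thus, w.h.p.,

$$\begin{aligned}\theta<\tfrac12:&\quad\|\pi\|^2\le n^{-c};\\ \theta=\tfrac12:&\quad\|\pi\|^2\prec1,\quad\max_jL_j\prec1,\quad\sum_{j\in S}L_j=(1+o(1))ke^{\mu^2}.\end{aligned} \tag{11}$$

In both cases $\|\pi\|_\infty\le n^{-c'}$ for some $c'>0$.

Finally, let $\Gamma=B^*\Sigma^{-1}B$. Then, w.h.p.,

$$\Gamma_{jj}\le2m,\qquad|\Gamma_{jl}|\le\sqrt m\log n\ \ (j\ne l),\qquad\|B\operatorname{diag}(\pi)^{1/2}\|^2\prec k+m\|\pi\|_\infty. \tag{12}$$

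The last bound uses the first matrix inequality, since $\pi$ depends only on $y$ and the moduli of the entries of $B$. By Gershgorin's theorem, (12) gives $\|s\|\prec k$ and $\|N\|\prec1$ for every possible value of $(x,z)$.

### B. A Censored Experiment

Fix thresholds $1/k\le\eta_1\le\eta_2\le n^{-c}$, to be chosen later. Call a right query $v$ *safe* if $k|x^*v|^2\le\eta_1$. Call a left query $u$ *safe* if $|s^*u|^2\le\eta_2k$. It suffices to prove that all queries are safe w.h.p. in the true experiment $\mathbb P$.

We introduce two experiments with the same hidden variables.

- In $\mathbb P_0$, all answers are computed from $B$. Given $(y,B)$, the transcript is independent of $\omega=(x,z)$.
- In $\mathbb P_1$, safe queries are answered from $B+sx^*$ and unsafe queries from $B$. The scores come from $A$ if (8) holds, and from $B$ otherwise.

Condition on $(y,B)$ satisfying (12) and the bounds on $\pi$. Let $\mathcal L_\omega$ be the likelihood ratio of the transcript under $\mathbb P_1$, given $\omega$, relative to $\mathbb P_0$.

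Draw $\omega,\omega'$ independently given $(y,B)$, and put $J=|S\cap S'|$. Independence across blocks gives

$$\mathbb Ee^J\le\exp(2\|\pi\|^2). \tag{13}$$

Conditioning on $j\in S\cap S'$ multiplies this bound by at most $e$.

Next, expand

$$s^*s'=z^*s'-(\Sigma^{-1/2}Bx)^*z'+x^*\Gamma x'.$$

Given $S,S'$, the first two terms are sub-Gaussian of scale $\prec k$, because $z$ and $z'$ have uniform phases. The diagonal part of the third term is at most $2mJ/k$ in modulus. Its off-diagonal part is a bilinear form in independent phases with Frobenius norm $\prec k$, so it is subexponential at that scale. Therefore

$$|s^*s'|\prec k(J+\Omega),\qquad\Omega\ge0,\qquad\mathbb E[e^\Omega\mid S,S']\le2. \tag{14}$$

Consider the mean shifts that $\omega$ and $\omega'$ produce in one answer. The modulus of their inner product is at most

- $\eta_1|s^*s'|/k$ for a right query,
- $\eta_2J$ for a left query,
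- $Jk^{-1}\log^6n$ for a score vector.

These bounds do not depend on the transcript. A product of Gaussian likelihood ratios is the likelihood ratio of the summed shifts, times the exponential of the pairwise cross terms. Hence

$$\mathbb E_0\prod_{i=1}^p\mathcal L_{\omega_i}\le\exp\Big(\sum_{i<l}X(\omega_i,\omega_l)\Big),\qquad 0\le X\prec\eta_1\Omega+\eta_2J. \tag{15}$$

**Lemma 1.** *Let $w_1,\dots,w_n\ge0$ be functions of $(y,B)$ and the transcript. Under $\mathbb P_1$, w.h.p.,*

$$\sum_{j\in S}w_j\prec\sum_j\pi_jw_j.$$

*Proof.* Let $Z_j=\mathbb E_\omega[\mathcal L_\omega\mid j\in S]$. By (13)–(15) and the inequalities of Hölder and Jensen, for each fixed $p$ and large $n$,

$$\mathbb E_0Z_j^p\le\mathbb E[e^{p^2X}\mid j\in S\cap S']\le2.$$

Under $\mathbb P_1$, the transcript restricted to the event $\{j\in S\}$ has density $\pi_jZ_j$ relative to $\mathbb P_0$. So some $j\in S$ has $Z_j>n^\epsilon$ with probability at most $2kn^{-\epsilon(p-1)}$, which tends to zero for large $p$.

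Normalize $\sum_j\pi_jw_j=1$. Then

$$\mathbb E_1\sum_{j\in S}w_j\mathbf 1\{Z_j\le n^\epsilon\}\le n^\epsilon.$$

Markov's inequality finishes the proof, since $\epsilon>0$ is arbitrary. ∎

Apply Lemma 1 with $w_j=|v_j|^2$ and with $w_j=|B_j^*(\Sigma^{-1/2}-I)u|^2$, each summed over the queries. Using (12), we find that under $\mathbb P_1$, w.h.p.,

$$\sum_v\|Nv\|^2+\sum_u\|N^*u\|^2\prec\|\pi\|_\infty+1/k.$$

Until an unsafe query is asked, these are w.h.p. the only differences between the means in $\mathbb P$ and $\mathbb P_1$. Proposition 3 gives the following.

**Lemma 2.** *Stop each experiment just after its first unsafe query is asked. The joint laws of the hidden variables and the stopped transcript under $\mathbb P$ and $\mathbb P_1$ are at total variation distance $o(1)$.*

### C. The Case $\theta<1/2$

Choose $0<a<\theta/8$ with $\|\pi\|^2\le n^{-8a}$ w.h.p. Set $\eta_1=n^{-4a}$ and $\eta_2=n^{-a}$. By Lemma 2, we may work under $\mathbb P_1$.

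Lemma 1 shows that, w.h.p., all right queries satisfy

$$k|x^*v|^2\le\|v_S\|_1^2\prec\|\pi\|^2.$$

They are therefore safe.

For a left query, the uniform phases and (12) give

$$\mathbb E_0|s^*u|^2\le\big\|Y+k^{-1}\Sigma^{-1/2}B\operatorname{diag}(\pi)B^*\Sigma^{-1/2}\big\|\prec1+k\|\pi\|.$$

By (15) with $p=2$,

$$\mathbb E_1|s^*u|^2-\mathbb E_0|s^*u|^2\le\mathbb E_0\big\|\mathbb E_\omega[(\mathcal L_\omega-1)ss^*]\big\|_F\le\Big(\mathbb E\big[|s^*s'|^2(e^X-1)\big]\Big)^{1/2}.$$

By (14), the event $J=0$ contributes $\prec k^2\eta_1$ to the last expectation. By (13) and (14), the event $J\ge1$ contributes

$$\prec k^2\,\mathbb E[e^J;J\ge1]=O(k^2\|\pi\|^2).$$

Thus $\mathbb E_1|s^*u|^2\prec kn^{-2a}$. Markov's inequality and a union bound show that all left queries are safe w.h.p. This proves Theorem 1 for $\theta<1/2$.

### D. The Case $\theta=1/2$

Now $m=n^{1-o(1)}$, and $\Lambda\le\lambda+o(1)$ by (5). Losses of order $n^{o(1)}$ can no longer be afforded in the main term. Set

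$$a=1/100,\qquad\eta_1=\eta_2=n^a/k.$$

Add the hidden variables $\hat L_j=L_je^{\xi_j/\log n}$, with fresh standard normals $\xi_j$. W.h.p., $\hat L_j=(1+o(1))L_j$ uniformly in $j$.

Call a subspace of $\mathbb C^n$ *spread* if there is a set $\mathcal H\subset S$, with $|\mathcal H|\le n^{3a}$, such that all its unit vectors satisfy

$$\|v_S\|^2\le\frac{n^{a/10}}k,\qquad\sum_{j\in S\setminus\mathcal H}\frac{|v_j|^2}{\hat L_j}\le\lambda^{-1/2}\,\frac kn. \tag{16}$$

Subspaces of a spread subspace are spread.

**Lemma 3.** *Under $\mathbb P_1$, the span of all right queries is spread w.h.p.*

*Proof.* Let $P$ project onto this span. Lemma 1 gives

$$\sum_{j\in S}P_{jj}/\pi_j\prec\operatorname{tr}P\prec1.$$

Since $\|\pi\|_\infty\prec1/k$, this proves the first inequality in (16). It also shows that $\mathcal H=\{j\in S:P_{jj}>n^{-2a}\pi_j\}$ has at most $n^{3a}$ elements.

Under $\mathbb P_0$, condition on $(y,B)$ and the transcript. With $\mathbf e_j$ the coordinate vectors, the matrix

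$$\sum_{j\in S\setminus\mathcal H}P\mathbf e_j\mathbf e_j^*P/\pi_j$$

is a sum of independent terms, one for each block. Each term has norm at most $n^{-2a}$, and the mean of the sum is $\preceq P$. Its norm therefore exceeds $\lambda^{-1/4}$ with probability at most $\exp(-cn^{2a})$.

Between $\mathbb P_1$ and $\mathbb P_0$, censoring ensures $\Delta^2\prec n^a$. By Proposition 3, the same norm bound holds w.h.p. under $\mathbb P_1$. Now (10) gives the second inequality in (16). ∎

Let $P_t$ and $\Pi_t$ project onto the spans of the first $t$ right and left queries, respectively.

**Lemma 4.** *Under $\mathbb P$, w.h.p., every $t$ for which the range of $P_t$ is spread satisfies*

$$\sqrt m\,\|P_tx\|+\|\Pi_tz\|\le n^{a/4}.$$

These lemmas finish the proof. Suppose that the first unsafe query under $\mathbb P$ occurs in round $t$. Outside an event of probability $o(1)$, Lemmas 2 and 3 show that the range of $P_t$ is spread. Also $|(Gx)^*u|\le\log n$ for all left queries, because $Gx$ is independent of the true transcript. Lemma 4 then gives, for the queries of round $t$,

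$$k|x^*v|^2\le kn^{a/2}/m<\eta_1,\qquad|s^*u|^2\le(n^{a/4}+\log n)^2<\eta_2k.$$

Both are safe, a contradiction.

### E. Proof of Lemma 4

We use Gaussian conditioning, as in [18], and a union bound over short descriptions, as in [19].

**Step 1: Decoupling.** Given $(x,z)$, apply Proposition 2 to the noisy scores and the variables $\log\hat L_j$, viewed as noisy functions of $G$. Each score vector contributes a matrix of the form (3), with $A$ in place of $G$, multiplied by $I-xx^*$. The variables $\log\hat L_j$ contribute norm $\prec\|G\|\|\xi\|_\infty/k$.

We obtain $G'$ with $\|G-G'\|\prec1$ w.h.p. It is independent of $(x,z)$ and of

$$\mathcal D=(S,y,\text{noisy scores},\hat L).$$

Let $\mathbb P_2$ keep the true scores and answer products from $A'=G'+(z-G'x)x^*$. Between $\mathbb P$ and $\mathbb P_2$, we have $\Delta\prec1$ w.h.p.

For diagonal unitary matrices $U,V$, the map $(x,z,G)\mapsto(Vx,Uz,UGV^*)$ preserves the joint law and leaves $\mathcal D$ unchanged. So the phases of $x$ and $z$ remain independent and uniform given $\mathcal D$. From now on we condition on a value of $\mathcal D$ for which $\hat L$ obeys the bounds on $L$ in (11).

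**Step 2: Gaussian conditioning.** Let $v_t,u_t$ be the Gram–Schmidt vectors of the queries, with a zero vector when a query adds no direction. Define

$$c_t=v_t^*x,\qquad b_t=u_t^*(z-A'P_tx),\qquad\kappa_t=1-\|P_tx\|^2.$$

The part of $A'$ explored after $t$ rounds is

$$A'-\Pi_t^\perp A'P_t^\perp=\sum_{l\le t}(h_lv_l^*+u_lg_l^*),\qquad h_l=\Pi_{l-1}^\perp A'v_l,\quad g_l=P_l^\perp A'^*u_l. \tag{17}$$

Each product is computed from the part explored at that moment. Given this part and $(x,z)$, the remaining block is standard Gaussian, conditioned on $A'x=z$. We may therefore generate it by

$$\begin{aligned}h_t&=\Pi_{t-1}^\perp\Big[\frac{\bar c_t}{\kappa_{t-1}}(z-A'P_{t-1}x)+\sqrt{1-\frac{|c_t|^2}{\kappa_{t-1}}}\;\xi_t\Big],\\ g_t&=P_t^\perp\Big[\xi_t'+\frac{\bar b_t-x^*P_t^\perp\xi_t'}{\kappa_t}\,x\Big].\end{aligned} \tag{18}$$

Here $\xi_t,\xi_t'$ are independent standard Gaussian vectors, and fractions with zero denominator are read as zero. Terms with $v_t=0$ or $u_t=0$ drop out of (17).

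Since $u_l\perp h_i$ for $i>l$, equation (17) gives

$$b_l=u_l^*\Big(z-\sum_{i\le t}c_ih_i\Big),\qquad l\le t. \tag{19}$$

Put $\mathcal C_t=\sqrt m\,\|P_tx\|$ and $\mathcal B_t=\|(b_1,\dots,b_t)\|$.

**Step 3: Rounding.** Let $\alpha_t$ and $\beta_t$ be the Gaussian integers nearest to $\sqrt m\,\bar c_t$ and $(\bar b_t-x^*P_t^\perp\xi_t')/\kappa_t$. Set

$$o_t=\alpha_tz/\sqrt m+\xi_t,\qquad o_t'=\beta_tx+\xi_t'. \tag{20}$$

The experiment $\mathbb P_3$ forms its answers with $\Pi_{t-1}^\perp o_t$ and $P_t^\perp o_t'$ in place of $h_t$ and $g_t$. It reverts to the unrounded answers as soon as $\mathcal C_t$ or $\mathcal B_t$ exceeds $n^a$. In both experiments, the quantities in (17)–(20) are the same functions of $(x,z)$, the vectors $\xi_t,\xi_t'$, and the queries.

Outside an event of probability $e^{-cn}$, all $\xi_t,\xi_t'$ have norm at most $2\sqrt n$. Before reversion, induction in (18) then shows that the explored part has norm $\prec\sqrt n$, and that

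$$\|h_t-\Pi_{t-1}^\perp o_t\|+\|g_t-P_t^\perp o_t'\|=O(1). \tag{21}$$

So $\Delta\prec1$ between $\mathbb P_2$ and $\mathbb P_3$. By two applications of Proposition 3, it suffices to prove the lemma under $\mathbb P_3$ with failure probability at most $\exp(-n^{a/10})$.

Each bound below fails with probability at most $\exp(-n^{a/5-o(1)})$. First, each projection is chosen before the Gaussian vector on which it acts, so

$$\|\Pi_{t-1}\xi_t\|\le n^{a/10},\qquad|x^*P_t^\perp\xi_t'|\le n^{a/10}. \tag{22}$$

**Step 4: A union bound over the rounded values.** Fix a string $(\alpha_1,\beta_1,\alpha_2,\dots)$ of at most $2Q+2$ Gaussian integers, each of modulus at most $2n^a$. There are $\exp(n^{o(1)})$ such strings. Run the procedure using (20) with these fixed values. Its queries are functions of $\mathcal D$, the observations (20), and independent noise.

Given these data, the phases of $z$ and $x$ are independent, with joint density proportional to $\exp(2\operatorname{Re}(z^*r+x^*r'))$, where

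$$r=\frac1{\sqrt m}\sum_l\bar\alpha_lo_l=\frac{\|\alpha\|^2}mz+\frac{\|\alpha\|}{\sqrt m}\xi,\qquad r'=\sum_l\bar\beta_lo_l'=\|\beta\|^2x+\|\beta\|\xi'.$$

Before conditioning on the observations, $\xi$ and $\xi'$ are standard Gaussian. Gaussian tails and Bernstein's inequality give

$$\begin{gathered}\|r\|_\infty\le\frac{n^{2a}}{\sqrt m},\qquad\|r\|\le2\|\alpha\|,\qquad\|(Y-I)r\|\le(1+o(1))\|\alpha\|,\\ \|r'\|_\infty\le n^{2a},\qquad\sum_{j\in S}\hat L_j|r_j'|^2\le(1+o(1))\,ke^{\mu^2}\|\beta\|^2.\end{gathered} \tag{23}$$

A phase $e^{i\phi}$ with density proportional to $e^{2t\cos\phi}$, $t\ge0$, has mean $I_1(2t)/I_0(2t)\in[t-t^3/2,\,t]$, where $I_0,I_1$ are modified Bessel functions. The conditional means $z^\circ,x^\circ$ therefore satisfy

$$\|z^\circ-Yr\|=o(1),\qquad|x_j^\circ|\le|r_j'|/k\quad(j\in S). \tag{24}$$

Hoeffding's inequality, applied conditionally to the queries determined by the string, gives

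$$|u_l^*(z-z^\circ)|\le n^{a/10},\qquad|v_l^*(x-x^\circ)|\le n^{a/10}\,\|(v_l)_S\|/\sqrt k. \tag{25}$$

By a union bound, (23)–(25) hold for all strings at once. They therefore hold for every prefix of the string actually generated before reversion.

**Step 5: Contraction.** Suppose $\mathcal C_t,\mathcal B_{t-1}\le n^a$, and use the prefix ending at $\alpha_t$. Rounding, (21) and (22) give

$$\Big\|\sum_{i\le t}c_ih_i-r\Big\|\prec1,\qquad\|\alpha\|\le\mathcal C_t+n^{o(1)}.$$

By (19), (24) and (25), $b_l=u_l^*(Y-I)r+O(n^{a/10})$ for $l\le t$. Bessel's inequality and (23) yield

$$\mathcal B_t\le(1+o(1))\,\mathcal C_t+n^{a/5},\qquad\|\Pi_tz\|\le\mathcal B_t+2\mathcal C_t+n^{o(1)}. \tag{26}$$

Next suppose that $\mathcal C_{t-1},\mathcal B_{t-1}\le n^a$ and that the range of $P_t$ is spread. Use the prefix ending at $\beta_{t-1}$, which is empty if $t=1$. By (22),

$$\|\beta\|\le(1+o(1))\mathcal B_{t-1}+n^{a/10+o(1)}.$$

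Let $v$ be a unit vector in the range of $P_t$. Split the next sum over $S\setminus\mathcal H$ and $\mathcal H$, and apply Cauchy–Schwarz with (16) and (23):

$$\begin{aligned}\sqrt m\,|v^*x^\circ|&\le\frac{\sqrt m}k\sum_{j\in S}|v_j||r_j'|\\ &\le(1+o(1))\frac{\sqrt m}k\Big(\lambda^{-1/2}\,\frac kn\cdot ke^{\mu^2}\Big)^{1/2}\|\beta\|+\frac{\mu\,n^{4a}}{\sqrt k}\\ &\le(\lambda^{1/4}+o(1))\|\beta\|+o(1).\end{aligned}$$

The last line uses $\Lambda\le\lambda+o(1)$. By (25) and (16), $\sqrt m\,\|P_t(x-x^\circ)\|\prec n^{3a/20}$. Hence

$$\mathcal C_t\le(\lambda^{1/4}+o(1))\,\mathcal B_{t-1}+n^{a/5}. \tag{27}$$

Start from $\mathcal B_0=\mathcal C_0=0$ and alternate (27) and (26). Since $\lambda<1$, the quantities $\mathcal B_t$, $\mathcal C_t$ and $\|\Pi_tz\|$ stay $O(n^{a/5})$ as long as the range of $P_t$ is spread. In particular, no reversion occurs during that time. This proves Lemma 4 and Theorem 1. ∎

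## V. Discussion

### A. Deflection and Data Reuse

The quantity $\mu^2$ is the deflection of the score with preprocessor $y-1$, once the fluctuation common to all coordinates is removed. Within our class, the two theorems give the rule of [1] an end-to-end justification: this single preprocessor attains the threshold, and further preprocessors or iterations do not lower it. For $k\gtrsim\sqrt n$, the threshold is attained with the same data in every stage.

### B. Scope of the Converse

Theorem 1 is a query lower bound, and it does not cover all polynomial-time algorithms. In sparse PCA, more polynomial time buys a better constant [20], which suggests that some limit on cost is needed for a sharp constant to exist.

The theorem also leaves out exact answers ($\sigma=0$) and diagonal scores reweighted during Stage Two. It does not cover the spherical scores of [1], whose weights involve the row norms of $A$. Finally, $m_\star$ is an asymptotic worst-case threshold, and signals with large entries can need fewer samples [4], [5].

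## VI. Conclusion

For Gaussian measurements and polynomial sparsity, diagonal screening followed by $n^{o(1)}$ slightly noisy matrix–vector products has an all-or-nothing transition at $m_\star$. For $k\ge n^{1/4}$ its location is the solution of $me^{m/k^2}=n$, and a simple spectral initializer attains it. It remains open how the threshold changes when a fixed power of $n$ products is allowed.

## Appendix A. Proofs of Supporting Propositions

### A. Proof of Proposition 1

By (2),

$$|A_{ij}|^2-|G_{ij}|^2=2\operatorname{Re}(\bar G_{ij}s_i\bar x_j)+|s_i|^2|x_j|^2.$$

Given $(x,z)$, these variables are independent over $i$. Their means are $(y_i-1)|x_j|^2$, and their subexponential norms are $O(|x_j|\log n)$. Bernstein's inequality and a union bound over $j$ give the claim. ∎

### B. Proof of Proposition 2

This is a standard semigroup argument. Let $\gamma$ be the law of $G$, and let $\nu=\rho\gamma$ be its conditional law given $\zeta$. Then

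$$\nabla\log\rho=\sum_l(\zeta_l-\Phi_l)\nabla\Phi_l.$$

Let $U_t$ be the Ornstein–Uhlenbeck semigroup. If $\phi$ is 1-Lipschitz for the operator norm, then $\nabla U_t\phi$ has nuclear norm at most $e^{-t}$. Integration by parts gives

$$\int\phi\,d\nu-\int\phi\,d\gamma=\frac12\int_0^\infty\!\!\int\langle\nabla U_t\phi,\nabla\log\rho\rangle\,d\nu\,dt\le\int\|\nabla\log\rho\|\,d\nu.$$

By Kantorovich–Rubinstein duality, $\nu$ and $\gamma$ have a coupling of at most this cost. Draw $G'$ from that coupling. Its conditional law is $\gamma$ for every $\zeta$, so it is independent of $\zeta$. Averaging over $\zeta$ gives the bound. ∎

### C. Proof of Proposition 3

Let $\mathbb P''$ use the means of $\mathbb P$ until the accumulated value of $\Delta^2$ would exceed $d^2$, and those of $\mathbb P'$ afterwards. It agrees with $\mathbb P$ on $\{\Delta\le d\}$. Its likelihood ratio relative to $\mathbb P'$ has second moment at most $e^{2d^2}$.

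Cauchy–Schwarz gives the first claim. It also bounds the total variation distance between $\mathbb P$ and $\mathbb P'$ by $\mathbb P'(\Delta>d)+\sqrt{e^{2d^2}-1}$. Letting $d\to0$ slowly gives the second claim. ∎

## Appendix B. Proof of Theorem 2

Put $\rho_j=k|x_j|^2$, and let $q$ be the score with weights $y_i-1$. By Proposition 1, w.h.p. and uniformly in $j$, the observed scores satisfy

$$\zeta_j=q(G_j)+(1+O(m^{-1/5}))\sqrt m\,|x_j|^2+o(1). \tag{28}$$

Given $y$, the variables $q(G_j)$ are i.i.d. Their log-moment generating function is $(1+o(1))t^2/2$ for $|t|=O(\log n)$. They are therefore asymptotically standard normal, and the Gärtner–Ellis theorem gives

$$\mathbb P(q(G_j)\ge t)=e^{-(1+o(1))t^2/2},\qquad1\ll t=O(\sqrt{\log n}). \tag{29}$$

We use two elementary facts.

*Noisy power iteration* (compare [21]). Let a Hermitian matrix of dimension $d\le n$ have top eigenpair $(\lambda_1,v_1)$, with all other eigenvalues at most $(1-c)\lambda_1$ in modulus. Suppose each product has an error $e$ with

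$$\|e\|=o(\lambda_1),\qquad|v_1^*e|=o\big(\lambda_1/(\sqrt d\log n)\big). \tag{30}$$

A random start has overlap at least $1/(\sqrt d\log n)$ with $v_1$, w.h.p. One step turns any overlap $b$ above this level into at least

$$(1-o(1))\,b\big/\sqrt{b^2+(1-c)^2(1-b^2)}.$$

After $\log^2n$ steps the overlap is $1-o(1)$.

*Thresholding.* Suppose $w_0$ is $k$-sparse and $\|(w-w_0)_I\|\le\epsilon$ for all $|I|\le2k$. Keeping the $k$ largest entries of $w$ then gives a vector within $2\epsilon$ of $w_0$.

### A. The Case $k\gtrsim\sqrt n$

Let $\delta=\lim m/n$, $\beta_f=\delta\,\mathbb E[\mathsf Yf(\mathsf Y)]$ and $\psi(\rho)=\mathbb E\ell(\mathsf Z+\mu\rho)$.

**Step 1: Choice of $K$.** We claim that, for large $K$ and some $\epsilon>0$,

$$\delta\,\mathbb Ef(\mathsf Y)^2\,\mathbb E\ell(\mathsf Z)^2<1,\qquad\beta_f\,x^*H^{-1}x\ge1+\epsilon\quad\text{w.h.p.} \tag{31}$$

As $K\to\infty$, the first expression tends to $\Lambda^{-1/2}<1$, and $\beta_f\to\delta\Lambda^{-3/4}$. If $\mu=0$, then $H=I$ and $\delta=\Lambda$, so the claim follows.

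Suppose $\mu>0$. By (28), $\ell(\zeta_j)$ is maximal whenever $\rho_j\ge\log^2n$. The other coordinates have uniformly vanishing weights $|x_j|^2$. Chebyshev's inequality gives, w.h.p.,

$$x^*H^{-1}x\ge\frac1k\sum_{j\in S}\rho_j\psi(\rho_j)-o(1).$$

The function $\psi$ is increasing, and it converges to $e^{\mu^2\rho}$ uniformly on $[0,2]$ as $K\to\infty$. For any $\epsilon'>0$ and large $K$, it follows that

$$\rho\psi(\rho)\ge e^{\mu^2}\big[(1+\mu^2)\rho-\mu^2\big]-\epsilon'\qquad(\rho\ge0).$$

On $[0,2]$ this is the tangent bound at $\rho=1$ for the convex function $\rho e^{\mu^2\rho}$. Beyond $2$ it follows from $\psi(2)\ge e^{\mu^2}(1+\mu^2)$.

The $\rho_j$ average to one over $S$, so $x^*H^{-1}x\ge e^{\mu^2}-2\epsilon'$ w.h.p. Since $\delta\Lambda^{-3/4}e^{\mu^2}=\Lambda^{1/4}>1$, this proves (31).

**Step 2: The null block.** Replace the scores outside $S$ by $q(A_j)+\xi_j/\log n$. This changes $H$ by $o(1)$ in norm. By Proposition 2 and (3), we may also replace $A_{S^c}/\sqrt n$ by a Gaussian matrix $X$, independent of these scores, at cost $o(1)$ in norm. Given $y$, both replacements are independent of $A_S$.

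The null block becomes $M_0=X^*TX-H_0$. The empirical laws of the diagonals of $T$ and $H_0$ converge to those of

$$\tau=\frac{f(\mathsf Y)}{1+f(\mathsf Y)},\qquad h=\frac1{\ell(\mathsf Z)}.$$

All diagonal entries lie in the corresponding compact supports, and $\sup\tau<1$. We use two published results.

- By Silverstein and Bai [22], the spectral distribution of $M_0$ converges to a law $\nu$. For $\operatorname{Im}\chi>0$, the transform $g=\int(\chi-t)^{-1}d\nu(t)$ is the unique solution with $\operatorname{Im}g<0$ of
$$g=\mathbb E\frac1{\chi+h-b(g)},\qquad b(g)=\delta\,\mathbb E\frac\tau{1-g\tau}.$$
- By Male [23], the spectrum of a self-adjoint polynomial in a GUE matrix and independent strongly convergent matrices eventually lies in any neighborhood of the support of its limiting law. Our diagonal matrices converge strongly. Realizing $X$ as a scaled off-diagonal block of a GUE matrix shows that $M_0$ has no outliers to the right of $\operatorname{supp}\nu$.

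For $w\ge0$, put

$$g(w)=\mathbb E(w+h)^{-1},\qquad\chi(w)=w+b(g(w)).$$

These functions are analytic near $[0,\infty)$, with $g(0)=1$ and $\chi(0)=0$. Moreover,

$$\chi'(w)=1-\frac{\mathbb E(w+h)^{-2}}{g(w)^2}\cdot\delta\,\mathbb E\Big(\frac{g(w)\tau}{1-g(w)\tau}\Big)^2.$$

The first factor is nonincreasing in $w$ by Cauchy–Schwarz. The second is nonincreasing because $g$ decreases. Their product at $w=0$ is below one by (31).

Thus $\chi$ has an increasing analytic inverse near $[0,\infty)$. By uniqueness, $g\circ\chi^{-1}$ continues the transform of $\nu$, and it is real there. Stieltjes inversion shows that $\nu$ has no mass near $[0,\infty)$. Hence, for some $\eta>0$, w.h.p.,

$$M_0\preceq-\eta I,\qquad n^{-1}\operatorname{tr}(-M_0)^{-1}=1+o(1). \tag{32}$$

**Step 3: The outlier.** The Schur complement of $M_0$ is $n^{-1}A_S^*RA_S-H_S$, where

$$R=T+TX(-M_0)^{-1}X^*T.$$

Let $X^{(i)}$ be row $i$ of $X$, and let $M_0^{(i)}$ be $M_0$ with $T_{ii}$ set to zero. The Sherman–Morrison formula gives

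$$R_{ii}=\frac{T_{ii}}{1-T_{ii}\gamma_i},\qquad\gamma_i=X^{(i)}(-M_0^{(i)})^{-1}X^{(i)*}.$$

The matrix $M_0^{(i)}$ also satisfies (32), and it is independent of $X^{(i)}$. So $\gamma_i\to1$ in probability along every sequence of indices. Since $\|R\|=O(1)$ w.h.p., we obtain $m^{-1}\sum_i|R_{ii}-f(y_i)|^2\to0$ in probability.

Given $y$, the matrix $R$ is independent of $A_S=zx_S^*+G_S(I-x_Sx_S^*)$. Since $k=o(n)$, Gaussian concentration and a net argument give

$$n^{-1}G_S^*RG_S=(n^{-1}\operatorname{tr}R)I+o(1)=o(1),\qquad n^{-1}\|G_S^*Rz\|=o(1).$$

The uniform phases of $z$ give $n^{-1}z^*Rz=n^{-1}\sum_iy_iR_{ii}+o(1)\to\beta_f$. The Schur complement is therefore

$$\beta_f\,x_Sx_S^*-H_S+o(1).$$

By (31), its quadratic form at $H_S^{-1}x_S$ is at least a positive constant. On $x_S^\perp$ it is uniformly negative definite. Together with (32), this shows that for some $\eta'>0$, w.h.p.,

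$$\lambda_{\max}(M)\ge\eta',\qquad w^*Mw\le-\eta'\|w\|^2\quad\text{for all }w\perp x.$$

Since $\|M\|=O(1)$, the matrix $M$ has a constant spectral gap, and its top eigenvector has overlap with $x$ bounded away from zero.

**Step 4: Iteration and refinement.** The error in a product with $M$ is a sum of two conditionally Gaussian vectors with covariance $O(\sigma^2/n)I$. So (30) holds, and the power iteration finds the top eigenvector.

Since $\|x\|_1\le\sqrt k$, Step 4 of Algorithm 1 changes the overlap by at most $1/\log n$. It leaves at most $k\log^2n$ nonzero entries.

We have $\mathbb ED_f=(\beta_f/\delta)xx^*$. Since $f$ is bounded, Bernstein's inequality and a net argument give, w.h.p.,

$$\max_{|I|\le3k\log^2n}\|(D_f-\mathbb ED_f)_{II}\|=O\Big(\sqrt{k\log^3n/m}\Big)=o(1).$$

The noise in the last product has norm $O(\sigma)$. The thresholding fact, with $w_0=(\beta_f/\delta)(x^*v)x$, shows that $|\hat x^*x|\to1$.

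### B. The Case $k=o(\sqrt n)$

Here we select coordinates with the threshold of [8]. Split the rows into three batches. The first has about $\frac{1+\lambda}2m_\star$ rows, and the other two share the rest equally. Let $\mu$ now refer to the first batch.

Put $\mu_\star=\sqrt{m_\star}/k$ and $t_\star=\min\{\mu_\star,\sqrt{2\log k}\}$. By (4),

$$\tfrac12(\mu_\star+t_\star)^2-t_\star^2=(1+o(1))\log(n/k^2)\asymp\mu^2\to\infty.$$

Set $t=(1-\epsilon)t_\star$. For small $\epsilon>0$,

$$\tfrac12(\mu+t)^2-t^2\ge\log(n/k^2)+c\mu^2,\qquad ke^{-t^2/2}\ge k^\epsilon. \tag{33}$$

Using the first batch, select $\hat S=\{j:\zeta_j\ge\mu+t\}$. Write $E=\|x_{\hat S}\|^2$ and $d=|\hat S|$.

The coordinates with $\rho_j\ge1-1/\mu$ carry energy at least $1/\mu$. By (28), each of them is selected if $q(G_j)\ge t+2$. Those with $\rho_j\ge\log^2n$ are all selected, and the others have energy at most $k^{-1}\log^2n$ each. By (29), (33) and Chebyshev's inequality, w.h.p.,

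$$E\ge e^{-t^2/2-o(\mu^2)},\qquad kE\ge k^{\epsilon-o(1)}.$$

A coordinate with $\rho_j\le1/\mu$ is selected only if $q(G_j)\ge\mu+t-2$. At most $\mu kE$ other coordinates are selected. Markov's inequality and (33) give, w.h.p.,

$$d\le\mu kE+ne^{-(\mu+t)^2/2+o(\mu^2)}=o(mE^2).$$

For the remaining batches take $f(y)=\min\{y,1\}-1+e^{-1}$. Then $\mathbb ED_f=\beta xx^*$ for a constant $\beta>0$.

On the second batch, Bernstein's inequality and a net argument give

$$\|(D_f)_{\hat S\hat S}-\beta x_{\hat S}x_{\hat S}^*\|=O_{\mathbb P}(\sqrt{d/m})=o_{\mathbb P}(E).$$

The product errors are sums of two conditionally Gaussian vectors with covariance $O(\sigma^2/m)I$, so (30) holds. Power iteration on this submatrix returns a unit vector $v$ with $|v^*x|^2\ge E/2$, w.h.p.

The third batch is independent of $v$. Bernstein's inequality shows that the computed product $D_fv$ is within $O(\sqrt{\log n/m})$ of $\beta(x^*v)x$ in every entry. Keep its $k$ largest entries. The resulting error is $O(\sqrt{k\log n/m})=o(\sqrt E)$, so after normalization $|\hat x^*x|\to1$. ∎
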